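\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R^n_+}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\X}{\mathfrak X}
\newcommand{\uu}{\mathfrak u}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\Tr}{\operatorname{Tr}}
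\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Arbitrage Function under Degenerate or Unbounded Uncertainty]{Viscosity Characterization of the Arbitrage Function under Degenerate or Unbounded Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The arbitrage function is the least fraction of the market's capitalization from which the market can be matched in every model allowed by a Knightian uncertainty structure. We study it when covariance matrices may be singular. The sets of allowed matrices are convex, have closed graph, and are either locally bounded or Osgood-continuous; in the second case they may be unbounded. We also assume a locally bounded measurable choice of relative risk and one non-exploding Markovian model. We prove that the arbitrage function is a viscosity solution of the Hamilton--Jacobi--Bellman equation (normalized if the sets are unbounded), equals the supremum of the subsolutions with compact support in space, and is attained by an investment rule. Wang (2015) obtained the viscosity property for compact, continuously varying sets of positive-definite matrices, under two further hypotheses on the unknown value functions.

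Under the Osgood condition the arbitrage function is the smallest nonnegative viscosity supersolution. For every concave modulus violating that condition, this fails in some degenerate three-asset market. Under either hypothesis, the arbitrage function is the infimum of the nonnegative classical supersolutions exactly when it is upper semicontinuous. We exhibit a degenerate two-asset market with smooth coefficients that has arbitrage on every horizon, none of which is detected by a continuous supersolution.
\end{abstract}

\maketitle

\section{Introduction}

Let $\X=(X_1,\dots,X_n)'$ be the capitalizations of $n$ stocks. Suppose that their market price of risk $\vartheta$ and their covariation rate $\alpha$ are known only through a constraint $(\vartheta,\alpha)\in\cK(\X(t))$. \textsc{Fernholz \& Karatzas} \cite{FK11} introduced the \emph{arbitrage function} $\uu(T,x)$. It is the least fraction of the initial total capitalization that suffices to match the market at time $T$ in all such models starting at $x$. We address the following question.

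\smallskip
\emph{Which descriptions of $\uu$ by a partial differential equation hold when the allowed covariance matrices may be singular, or are subject to no upper bound?}
\smallskip

Both features occur in stochastic portfolio theory. Its ``sufficient volatility'' conditions \cite{FKR,LR} bound one linear functional of $\alpha$ from below and leave $\alpha$ otherwise free.

Write $\cA(x)$ for the set of covariance matrices that occur in $\cK(x)$. The relevant \textsc{Cauchy} problem is
\begin{equation}\label{PDE}
u_t=\sup_{a\in\cA(x)}\cL_a u\ \text{ in }(0,\infty)\times(0,\infty)^n,\qquad u(0,\cdot)=1,
\end{equation}
where
\[
\cL_a:=\sum_{i,j}x_ix_ja_{ij}\Big(\frac12D^2_{ij}+\frac{D_i}{x_1+\dots+x_n}\Big).
\]
The constant $1$ is always a solution, so a characterization of $\uu$ must also say which solution it is.

\textsc{Wang} \cite{W} treated compact, continuously varying sets of positive-definite matrices with sufficiently many Lipschitz selections. She showed that $\uu$ is a viscosity solution of \eqref{PDE}, provided that the dual value function $\Phi$ is continuous and coincides with the upper envelope of its time-homogeneous Markovian counterpart. She left open whether the continuity of $\Phi$ can be dispensed with, and whether $\uu$ lies below the nonnegative \emph{viscosity} supersolutions \cite[Remarks 7.13 and 8.3]{W}.

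We assume throughout that the sets $\cA(x)$ are convex with closed graph, that $\vartheta$ can be selected in a measurable and locally bounded way, and that one Markovian model does not explode (Assumption \ref{S}). No ellipticity is assumed. Our results are as follows.
\begin{itemize}
\item Suppose $\cA$ is locally bounded, or satisfies an Osgood continuity condition. Then $\uu=\Phi$, an optimal investment rule exists, and $\uu$ is a viscosity solution of \eqref{PDE}, the equation being normalized when $\cA$ is unbounded. Moreover, $\uu$ is the supremum of the subsolutions with compact support in space (Theorem \ref{T1}).
\item Under the Osgood condition, $\uu$ is the smallest nonnegative viscosity supersolution. When singular matrices are allowed, the integral test in this condition is sharp (Theorem \ref{T2}).
\item Under either hypothesis, $\uu$ is the infimum of the nonnegative classical supersolutions if and only if it is upper semicontinuous. This can fail for smooth degenerate coefficients (Theorem \ref{T3}). It holds for instantaneous sufficient volatility conditions (Example \ref{exC}).
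\end{itemize}

\subsection{Preview}
Sections \ref{sec2} and \ref{sec3} describe the market and recall earlier results. Section \ref{sec4} states the theorems and compares them with the literature. Section \ref{sec5} defines a candidate $V$ from the equation alone. Section \ref{sec6} proves $\uu\le V$ by constructing an investment rule, and Section \ref{sec7} proves $V\le\Phi$ in the locally bounded case by constructing models. Section \ref{sec8} treats the Osgood case and Section \ref{sec9} classical supersolutions. Section \ref{sec10} contains the examples.

\section{Notation and Terminology}\label{sec2}

Let $n\ge2$, $\Rp=(0,\infty)^n$, $\|x\|_1=\sum_ix_i$ and $\mu(x)=x/\|x\|_1$. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\mathbb S_0(n)$ for the cone of positive \emph{semi}definite symmetric matrices. The path space $\Omega=C([0,\infty);\Rp)$ carries its raw filtration. The uncertainty structure is a family of nonempty sets $\cK(x)\subset\R^n\times\mathbb S_0(n)$, $x\in\Rp$, and $\cA(x)$ is the projection of $\cK(x)$ on the second factor.

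\begin{definition}[Admissible Systems]
An \emph{admissible system} $\mathcal M$ starting at $x$ has two ingredients. The first is a pair of progressively measurable functionals $\sigma,\vartheta$ on $[0,\infty)\times\Omega$, with values in $\R^{n\times n}$ and $\R^n$, such that with $\alpha=\sigma\sigma'$
\[
(\vartheta,\alpha)(t,\omega)\in\cK(\omega(t)),\qquad \int_0^t\big(|\vartheta|^2+\Tr\alpha\big)(s,\omega)\,\dd s<\infty\qquad\text{for all }t,\omega .
\]
The second is an $\Rp$-valued weak solution $(\PP,W,\X)$, on a filtered space satisfying the usual conditions, of
\begin{equation}\label{SDE}
\dd\X(t)=\operatorname{diag}(\X(t))\,\sigma(t,\X)\big(\vartheta(t,\X)\,\dd t+\dd W(t)\big),\qquad\X(0)=x .
\end{equation}
The collection of these systems is denoted by $\mathfrak M(x)$.
\end{definition}

\begin{asmp}[Standing Assumption]\label{S}\

(i) Each $\cA(x)$ is convex, and the graph $\{(x,a):a\in\cA(x)\}$ is closed in $\Rp\times\mathbb S_0(n)$.

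(ii) On this graph there is a Borel map $\boldsymbol\theta$, bounded on compact subsets, with $(\boldsymbol\theta(x,a),a)\in\cK(x)$.

(iii) There are locally bounded Borel functions $\mathbf s_0,\boldsymbol\theta_0$ such that every $\mathfrak M(x)$ contains a system with $\sigma(t,\omega)=\mathbf s_0(\omega(t))$ and $\vartheta(t,\omega)=\boldsymbol\theta_0(\omega(t))$.
\end{asmp}

\section{Interpretation and Previous Results}\label{sec3}

\subsection{Investment Rules}
An \emph{investment rule} is a progressively measurable functional $\Pi:[0,\infty)\times\Omega\to\R^n$ such that $\int_0^T(\Pi'\alpha\Pi)(t,\X)\,\dd t<\infty$ almost surely, for every $T$ and every admissible system. Its components are the proportions of wealth held in the stocks; the remainder is held in cash. The wealth $Z=Z^{v,\Pi}$ satisfies
\[
\dd Z=Z\,\Pi'\sigma(\vartheta\,\dd t+\dd W),\qquad Z(0)=v .
\]
The rule $\Pi=\mu(\omega(t))$ is the market portfolio. Its wealth is proportional to $X:=\|\X\|_1$.

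\subsection{The Arbitrage Function}
Let $L=\mathcal E(-\int\vartheta'\dd W)$, where $\mathcal E$ is the stochastic exponential, and set
\begin{align*}
\uu(T,x)&:=\inf\big\{r>0:\ \exists\,\Pi\text{ with }Z^{r\|x\|_1,\Pi}(T)\ge X(T)\text{ a.s. under every }\mathcal M\in\mathfrak M(x)\big\},\\
\Phi(T,x)&:=\sup_{\mathcal M\in\mathfrak M(x)}\E[L(T)X(T)]\,/\,\|x\|_1 .
\end{align*}
Since $LZ$ is a positive local martingale,
\begin{equation}\label{weak}
0<\Phi\le\uu\le1 .
\end{equation}
When $\uu(T,x)<1$, a single rule beats the market by a fixed factor in all admissible systems.

\subsection{Previous Results}
Without uncertainty and under regularity assumptions, $\uu$ is the smallest nonnegative classical supersolution of \eqref{PDE}; see \cite{FK10,R}. For locally Lipschitz coefficients, minimality within a class of viscosity supersolutions is proved in \cite{BHS}. The classical characterization was extended to uncertain models in \cite{FK11}, under a smoothness hypothesis on a least favorable model.

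In \cite{W} the sets $\cK(x)$ are compact, convex and locally bounded, their matrices are positive definite, and the Hamiltonian of \eqref{PDE} is continuous. Every $a\in\cA(x)$ must also be approximable near $x$ by locally Lipschitz selections of linear growth. Let $\widehat\Phi$ be defined like $\Phi$, but with time-homogeneous strongly Markovian systems only. Theorems 4.5 and 4.6 of \cite{W} state that $\widehat\Phi$ is a viscosity subsolution and $\Phi$ a viscosity supersolution. Corollary 7.3 there concludes that $\uu$ is a viscosity solution \emph{if} $\Phi$ is continuous and equals the upper semicontinuous envelope of $\widehat\Phi$.

\begin{remark}\label{compare}
The hypotheses of \cite{W} imply Assumption \ref{S} once the graph of $\cK$ is Borel. (Such measurability is not listed in \cite{W}, but it underlies the dynamic programming principle quoted there.) Continuity of the Hamiltonian gives (i). A Borel set with compact sections has a Borel selection \cite[Theorem 18.18]{Ke}, which gives (ii). The Markovian systems whose existence is assumed in \cite{W} give (iii).

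In \cite{W} investment rules must be integrable along every path, rather than almost surely. Remark \ref{pathwise} shows that in that setting the two conventions give the same $\uu$.
\end{remark}

\section{Viscosity Characterizations of the Arbitrage Function}\label{sec4}

\subsection{Viscosity Sub- and Supersolutions}
The supremum in \eqref{PDE} may be infinite, so we use the normalized operator
\[
\cG\varphi(t,x):=\inf_{a\in\cA(x)}\frac{(\varphi_t-\cL_a\varphi)(t,x)}{1+\Tr a}.
\]
Upper and lower stars denote semicontinuous envelopes, taken in $[0,\infty)\times\Rp$.

\begin{definition}
A locally bounded function $w$ is a \emph{viscosity subsolution} of \eqref{PDE} if $w^*(0,\cdot)\le1$, and $\cG\varphi\le0$ at every local maximum point of $w^*-\varphi$ with $t>0$ and $\varphi\in C^{1,2}$.

A function $v\ge0$ is a \emph{viscosity supersolution} if $v_*(0,\cdot)\ge1$, and $(\cG\varphi)^*\ge0$ at every local minimum point of $v_*-\varphi$ with $t>0$ and $\varphi\in C^{1,2}$. A \emph{viscosity solution} has both properties.

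A \emph{classical supersolution} is a continuous function $U$, of class $C^{1,2}$ for $t>0$, with $U(0,\cdot)\ge1$ and $\cG U\ge0$.
\end{definition}

For locally bounded $\cA$ with continuous Hamiltonian, these are the usual viscosity inequalities of \cite{CIL,W}.

\subsection{Main Results}
We need one of two further assumptions. A \emph{modulus} is a continuous, concave, nondecreasing function $\varrho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

\begin{asmp}[Local Boundedness]\label{B}
For every compact $K\subset\Rp$, the set $\bigcup_{x\in K}\cA(x)$ is bounded.
\end{asmp}

\begin{asmp}[Osgood Continuity]\label{O}
There is a modulus $\varrho$ with $\int_0^1\dd r/\varrho(r)=\infty$ and the following property. For each compact $K\subset\Rp$ there is a constant $C$ such that, for all $x,\tilde x\in K$ and all $s\in\R^{n\times n}$ with $ss'\in\cA(x)$, some $\tilde s\in\R^{n\times n}$ satisfies
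\begin{equation}\label{osg}
\tilde s\tilde s'\in\cA(\tilde x),\qquad|s-\tilde s|^2\le C\,(1+|s|^2)\,\varrho(|x-\tilde x|^2).
\end{equation}
\end{asmp}

Assumption \ref{O} allows unbounded sets, and volatilities with modulus of continuity $r\sqrt{\log(1/r)}$. Neither assumption asks for any continuity of the relative risk.

\begin{theorem}[Viscosity Characterization]\label{T1}
Suppose that Assumption \ref{S} holds, together with Assumption \ref{B} or Assumption \ref{O}. Then:

{\rm(i)} $\uu=\Phi$, and for each $T$ there is an investment rule that attains the infimum defining $\uu(T,x)$ for every $x$;

{\rm(ii)} $\uu$ is a viscosity solution of \eqref{PDE};

{\rm(iii)} $\uu$ is the pointwise supremum of those viscosity subsolutions of \eqref{PDE} that vanish outside $[0,\infty)\times K$ for some compact $K\subset\Rp$.
\end{theorem}

\begin{theorem}[Minimality]\label{T2}
{\rm(i)} Under Assumptions \ref{S} and \ref{O}, the function $\uu$ is lower semicontinuous and is the smallest nonnegative viscosity supersolution of \eqref{PDE}.

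{\rm(ii)} Let $\varrho$ be any modulus with $\int_0^1\dd r/\varrho(r)<\infty$. For $n=3$ there is a single-valued degenerate structure $\cK$ that satisfies Assumptions \ref{S} and \ref{B}, and \eqref{osg} with this $\varrho$, for which some nonnegative viscosity supersolution is strictly below $\uu$ on a nonempty open set.
\end{theorem}

\begin{theorem}[Classical Supersolutions]\label{T3}
{\rm(i)} Under the hypotheses of Theorem \ref{T1}, $\uu$ is the pointwise infimum of the nonnegative classical supersolutions of \eqref{PDE} if and only if it is upper semicontinuous. In that case $\uu(T,x)$ is unchanged if one uses only the Markovian rules
\begin{equation}\label{generated}
\Pi_i=\mu_i(\omega(t))+\omega_i(t)\,D_i\log U(T-t,\omega(t)),\qquad t\le T,
\end{equation}
where $U$ is a positive classical supersolution of class $C^{1,2}$ up to $t=0$.

{\rm(ii)} For $n=2$ there is a single-valued degenerate structure, with $C^\infty$ volatility and relative risk, that satisfies Assumptions \ref{S}, \ref{B} and \ref{O} and has the following property. One has $\uu(T,x)<1$ for all $T>0$ and all $x$, while every continuous nonnegative viscosity supersolution is at least $1$ everywhere.
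\end{theorem}

In view of Remark \ref{compare}, Theorem \ref{T1} gives the viscosity property of \cite[Corollary 7.3]{W} without positive definiteness, continuity of the Hamiltonian, Lipschitz selections, or either hypothesis on $\Phi$. The proof of \cite[Theorem 7.2]{W} invokes an approximation of a continuous $\Phi$ by global classical supersolutions; Theorem \ref{T3}(i) constructs one.

\subsection{Discussion of Related Work}
An abstract superhedging duality with attainment, which allows strict local martingale deflators, is due to \textsc{Biagini, Bouchard, Kardaras \& Nutz} \cite{BBKN}. Part (i) of Theorem \ref{T1} is a statement of that kind. We prove it directly, because we need the link with the equation and a rule that is measurable in the raw filtration. We read the hedge off a pathwise covariation as in \cite{NN,BBKN}, along the partitions of \cite{Ka}.

The representation of a value function by smooth supersolutions goes back to \textsc{Fleming \& Vermes} \cite{FV}. For uniformly elliptic Dirichlet problems with measurable coefficients, \textsc{Criens, Park \& Park} \cite{CPP} identify the value function as an extremal $L_p$-viscosity solution. A companion result, described in \cite[Section 1.4]{CPP}, identifies a parabolic value function as the greatest bounded upper semicontinuous subsolution. It applies to upper semicontinuous sublinear Hamiltonians with locally bounded coefficients, under a Lyapunov condition. That result is the closest precedent for Theorem \ref{T1}(iii), and Lemmas \ref{perron} and \ref{scheme} form a localized analogue of it. In our problem the greatest bounded subsolution is at least $1$, and $\uu<1$ occurs only through explosion; see \eqref{contain}.

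We use \textsc{Ishii}'s form of the Perron method \cite{I}, and Lemma \ref{scheme} adapts \textsc{Krylov}'s idea of shaking the coefficients \cite{Kr}. The integral test in Assumption \ref{O} is that of \textsc{Watanabe \& Yamada} \cite{WY} for pathwise uniqueness. Section \ref{sec9} combines \textsc{Edwards}' duality \cite{E,GPP} with gluing in the manner of \textsc{Richberg}; see \cite{HLP} for that technique in the case of continuous functions.

The rotating martingale in Example \ref{exB} is of the type used in \cite{FKR}. The papers \cite{LR,LSS} characterize, for particular volatility bounds, the horizon beyond which arbitrage exists. Example \ref{exC} concerns instead the best guaranteed return at each horizon.

\section{The Proof of Theorem \ref{T1}: Viscosity Subsolution}\label{sec5}

The hypotheses of Theorem \ref{T1} are in force in Sections \ref{sec5}--\ref{sec9}. We first remove the drift by taking the market as num\'eraire. We then define $V$ as a double monotone limit of smooth local supersolutions. This will let us pass to the limit in It\^o's formula without knowing any regularity of $V$.

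\subsection{A Change of Variables}
The map $\Lambda(x):=(1,x_1,\dots,x_{n-1})'/\|x\|_1$ is a diffeomorphism of $\Rp$ onto the convex set
\[
\cO:=\{y=(y_0,\dots,y_{n-1})':\ y_0,\dots,y_n>0\},\qquad\text{where }y_n:=1-y_1-\dots-y_{n-1}.
\]
Put $J(x):=D\Lambda(x)\operatorname{diag}(x)$ and $\cC(\Lambda(x)):=J(x)\cA(x)J(x)'$. We have
\[
2\|x\|_1\,\cL_af=\sum_{i,j}x_ix_ja_{ij}D^2_{ij}(\|x\|_1f),
\]
and $\|x\|_1\Lambda(x)$ is affine. Hence $\cL_a\Lambda=0$ and
\begin{equation}\label{chain}
\cL_a(f\circ\Lambda)=\tfrac12\Tr\big(JaJ'\,(D^2f)\circ\Lambda\big).
\end{equation}
From now on we regard all functions as defined on $\cQ:=[0,\infty)\times\cO$.

Assumptions \ref{S}(i), \ref{B} and \ref{O} pass from $\cA$ to $\cC$ and back. For the last one, use that $J$ is smooth and invertible, that $\varrho(\lambda r)\le\lambda\varrho(r)$ for $\lambda\ge1$, and that $r/\varrho(r)$ is bounded on bounded sets. Locally, $1+\Tr a$ and $1+\Tr(JaJ')$ are comparable. Thus the viscosity inequalities are unchanged if we redefine
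\[
\cG\varphi:=G(y,\varphi_t,D^2\varphi),\qquad G(y,p,q):=\inf_{c\in\cC(y)}\frac{p-\frac12\Tr(cq)}{1+\Tr c}.
\]

The function $G$ is Lipschitz in $(p,q)$, uniformly in $y$. Under Assumption \ref{B} it is lower semicontinuous, because the graph of $\cC$ is compact over compact sets. Under Assumption \ref{O} it is continuous. Indeed, \eqref{osg} gives $|ss'-\tilde s\tilde s'|\le o(1)(1+|s|^2)$, uniformly in $s$, as the two base points approach each other in a compact set. In both cases $\min\{\Tr c:c\in\cC(y)\}$ is locally bounded.

For an admissible system put
\[
\widetilde\vartheta:=\vartheta-\sigma'\mu,\qquad\widetilde W:=W+\int_0^\cdot\widetilde\vartheta\,\dd t,\qquad N:=\frac{LX}{X(0)}=\mathcal E\Big(-\int\widetilde\vartheta'\dd W\Big).
\]
By It\^o's formula and \eqref{chain}, the process $Y:=\Lambda(\X)$ and the relative wealth $R:=Z^{v,\Pi}/X$ satisfy
\begin{equation}\label{YR}
\dd Y=J\sigma\,\dd\widetilde W,\qquad\dd R=R\,(\Pi-\mu)'\sigma\,\dd\widetilde W .
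\end{equation}

\subsection{The Candidate}
For $E\subset\cQ$, let $\cS(E)$ be the convex cone of functions $U$ that are $C^{1,2}$ on a relatively open neighborhood of $E$ and satisfy
\[
U_t\ge\tfrac12\Tr(cD^2U)\quad\text{at every }(t,y)\in E,\text{ for every }c\in\cC(y).
\]
It contains the smooth concave functions of $y$ and the nondecreasing $C^1$ functions of $t$.

Fix a smooth even convex function $\chi$ with $\chi(r)=|r|$ for $|r|\ge1$. For $\eta>0$ define the smoothed minimum
\[
r\wedge_\eta s:=\tfrac12\big(r+s-\eta\chi((r-s)/\eta)\big).
\]
It lies between $r\wedge s-\eta$ and $r\wedge s$, and equals $r\wedge s$ when $|r-s|\ge\eta$. It is concave and nondecreasing in $(r,s)$, so $\cS(E)$ is stable under $\wedge_\eta$.

Choose compact convex sets $K_k\subset\operatorname{int}K_{k+1}$ with union $\cO$. Let $\cQ_k:=[0,\infty)\times K_k$ and
\[
\cU_k:=\big\{U\in\cS(\cQ_k):\ \inf\nolimits_{\cQ_k}U>0,\ \ U(0,\cdot)>1\text{ on }K_k\big\}.
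\]
Define $u_k:=\inf_{U\in\cU_k}U$ on $\cQ_k$ and $u_k:=0$ elsewhere. These functions are upper semicontinuous, and $0\le u_k\le u_{k+1}\le1$. Our candidate is the Borel function
\[
V:=\lim_ku_k,\qquad\text{which satisfies }V(0,\cdot)=1 .
\]
By the Lindel\"of property, $u_k$ is the infimum of countably many members of $\cU_k$. Taking smoothed minima with small parameters, we obtain $U_{k,j}\in\cU_k$ with
\begin{equation}\label{approx}
2\ge U_{k,j}\downarrow u_k\quad\text{on }\cQ_k\text{ as }j\to\infty .
\end{equation}

\begin{lemma}\label{perron}
The function $u_k$ is the largest viscosity subsolution that vanishes off $\cQ_k$. The function $V$ is a viscosity subsolution, satisfies $V_*(0,\cdot)=1$, and lies below every nonnegative classical supersolution.
\end{lemma}

\begin{proof}
Suppose that $u_k-\varphi$ has a local maximum, equal to $0$, at a point $P$ with positive time coordinate, and that $\cG\varphi(P)>0$. If $\varphi(P)=0$, then $P$ is a local minimum of $\varphi$. This gives $\varphi_t=0$ and $D^2\varphi\ge0$ at $P$, which is impossible. So $\varphi(P)>0$ and $P\in\cQ_k$.

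Add $|\cdot-P|^4$ to $\varphi$. As $G$ is lower semicontinuous, there are a closed ball $B\subset(0,\infty)\times\cO$ around $P$ and $\delta>0$ such that
\[
\cG\varphi>0\ \text{ and }\ \varphi>3\delta\ \text{ on }B,\qquad\varphi-3\delta>u_k\ \text{ on }\partial B .
\]
By \eqref{approx} and compactness, some $U=U_{k,j}$ satisfies $U<\varphi-3\delta$ on $\partial B\cap\cQ_k$. Take $\eta<\delta\wedge\inf_{\cQ_k}U$, and replace $U$ inside $B$ by $U\wedge_\eta(\varphi-\delta)$. Nothing changes near $\partial B\cap\cQ_k$, so the new function belongs to $\cU_k$. Its value at $P$ is at most $u_k(P)-\delta$, a contradiction. Hence $u_k$ is a subsolution.

For $T>0$ put
\begin{equation}\label{g}
g(t,y):=\frac1{T-t}+\max_{z\in K_{k+1}}|z|^2-|y|^2,\qquad\text{so that}\qquad g_t-\tfrac12\Tr(cD^2g)\ge T^{-2}+\Tr c .
\end{equation}
Let $w$ be a subsolution vanishing off $\cQ_k$. Let $U$ be a member of $\cU_k$ or a nonnegative classical supersolution, and let $\eps>0$. A positive supremum of $w^*-U-\eps g$ over $[0,T)\times K_k$ would be attained at a positive time. It would be a local maximum in $\cQ$, because $U+\eps g>0$ nearby and $w^*=0$ off $\cQ_k$. This contradicts $\cG(U+\eps g)>0$. Letting $\eps\downarrow0$ gives $w\le U$ on $\cQ_k$, since $T$ is arbitrary. This proves the maximality of $u_k$ and the last assertion.

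A strict local maximum point of $V^*-\varphi$ is a limit of local maximum points of functions $u_{k_j}-\varphi$. Since $G$ is lower semicontinuous, $V$ is a subsolution; compare \cite[Lemma 4.2]{CIL}.

Finally, take a closed ball in $\cO$ with center $\bar y$ and radius $r$. Choose $C$ so that $\cC(y)$ contains a matrix of trace at most $C$ for each $y$ in the ball. Then $\big(1-(|y-\bar y|^2+Ct)/r^2\big)^+$ is a subsolution with compact support. It lies below $V$, so $V_*(0,\bar y)=1$.
\end{proof}

Call $(Y,\tau)$ a \emph{$\cC$-martingale with horizon $T$} if the following hold on a filtered space with the usual conditions:
\begin{itemize}
\item $\tau\le T$ is a stopping time, and $Y=Y(\cdot\wedge\tau)$ is a continuous martingale;
\item $Y(0)$ is deterministic, and $Y$ takes values in a compact subset of $\cO$;
\item $\dd\langle Y\rangle=c(t)\,\dd t$, with $c(t)\in\cC(Y(t))$ for a.e.\ $t\le\tau$.
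\end{itemize}

\begin{lemma}\label{decomp}
Let $(Y,\tau)$ be a $\cC$-martingale with horizon $T$, and put $\Xi(t):=V(T-t\wedge\tau,Y(t))$. There is a predictable $H$ with $\E\int_0^\tau H'cH\,\dd t\le12$ such that
\begin{equation}\label{dec}
\Xi(\rho_2)-\Xi(\rho_1)\le\int_{\rho_1}^{\rho_2}H'\dd Y\quad\text{a.s., for all stopping times }\rho_1\le\rho_2\le T .
\end{equation}
In particular $\E\,\Xi(\tau)\le\Xi(0)$.
\end{lemma}

\begin{proof}
Take $k$ so large that $Y$ stays in $K_k$. By It\^o's formula, $S(t):=U_{k,j}(T-t\wedge\tau,Y(t))$ equals $S(0)+M(t)-A(t)$, where $M=\int(DU_{k,j})'\dd Y$ and $A$ is nondecreasing with $A(0)=0$. Thus \eqref{dec} holds for $S$, with integrand $DU_{k,j}$. As $0\le S\le2$, we have $\E A(\tau)\le2$ and
\[
\E\langle M\rangle(\tau)=\E S(\tau)^2-S(0)^2+2\,\E\int_0^\tau S\,\dd A\le12 .
\]
The integrands are therefore bounded in the Hilbert space $L^2(Y)$. Pass to weakly convergent subsequences, first as $j\to\infty$ and then as $k\to\infty$. For each pair $\rho_1\le\rho_2$, the left side of \eqref{dec} converges boundedly and the right side converges weakly in $L^2$. The inequality is preserved.
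\end{proof}

\section{The Proof of Theorem \ref{T1}: The Optimal Investment Rule}\label{sec6}

The integrand in Lemma \ref{decomp} depends on the model. We show that its relevant part can be computed from the observed path alone.

Fix $T>0$. For $\omega\in\Omega$ and $t\le T$, put $y(t)=\Lambda(\omega(t))$ and $\xi(t)=V(T-t,y(t))$. Let
\[
\rho^m_0=0,\qquad\rho^m_{j+1}=\inf\{t\ge\rho^m_j:|y(t)-y(\rho_j^m)|\ge2^{-m}\}.
\]
These are stopping times of the raw filtration. Write $\Delta_j$ for the increment over $[\rho^m_j\wedge t,\rho^m_{j+1}\wedge t]$. For $f\in\{\xi,y_0,\dots,y_{n-1}\}$ define
\[
[f,y_i](t):=\limsup_{m\to\infty}\sum_j\Delta_jf\,\Delta_jy_i,\qquad
[f,y_i]^\bullet(t):=\limsup_{m\to\infty}m\big([f,y_i](t)-[f,y_i]((t-\tfrac1m)^+)\big),
\]
replacing infinite upper limits by $0$. Put $\hat c_{il}:=[y_l,y_i]^\bullet$, $\hat b_i:=[\xi,y_i]^\bullet$ and $\widehat H:=\hat c^{\,\dagger}\hat b$, where $\dagger$ is the Moore--Penrose inverse. Finally set
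\[
\Pi^*:=\mu+J'\widehat H/\xi\quad\text{on }\{t\le T,\ \xi>0\},\qquad\Pi^*:=\mu\quad\text{elsewhere}.
\]
All these functionals are progressively measurable.

\begin{proposition}\label{hedge}
The function $V$ is strictly positive, and $\Pi^*$ is an investment rule. Under every admissible system, the relative wealth $R$ of $\Pi^*$ with $R(0)=V(T,Y(0))$ satisfies $R(T)\ge1$ almost surely. Hence $\uu\le V$.
\end{proposition}

\begin{proof}
Fix an admissible system. Put $c=J\alpha J'$ and $\Xi(t)=V(T-t,Y(t))$. For large $k$ let
\[
\tau_k:=T\wedge\inf\Big\{t:\ Y(t)\notin\operatorname{int}K_k\ \text{ or }\int_0^t|\widetilde\vartheta|^2\dd s\ge k\Big\}.
\]
Almost surely, $\tau_k=T$ for all large $k$. By Girsanov's theorem and \eqref{YR}, $(Y(\cdot\wedge\tau_k),\tau_k)$ is a $\cC$-martingale under the equivalent probability $\QQ_k:=N(\tau_k)\,\PP$. Let $H^k$ be the integrand given by Lemma \ref{decomp}.

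\smallskip
\emph{Step 1: identification of the integrand.} Fix $t$, work under $\QQ_k$, and stop all processes at $t\wedge\tau_k$. Write $\rho_j=\rho^m_j\wedge t\wedge\tau_k$. For a continuous square-integrable martingale $M$,
\begin{equation}\label{ibp}
\sum_j\Delta_jM\,\Delta_jY_i-\langle M,Y_i\rangle(t)=\sum_j\int_{\rho_j}^{\rho_{j+1}}(Y_i-Y_i(\rho_j))\,\dd M+\sum_j\int_{\rho_j}^{\rho_{j+1}}(M-M(\rho_j))\,\dd Y_i .
\end{equation}
The first sum on the right has second moment at most $4^{-m}\E\langle M\rangle(t)$.

For the second sum, note that $Y_i$ stays within $2^{-m}$ of $Y_i(\rho_j)$ on $[\rho_j,\rho_{j+1}]$. Hence
\[
\E\big[\langle Y_i\rangle(\rho_{j+1})-\langle Y_i\rangle(\rho)\,\big|\,\mathcal F(\rho)\big]\le4^{-m}
\]
for every stopping time $\rho$ in this interval. Let $S_j(s):=\sup_{\rho_j\le r\le s}(M(r)-M(\rho_j))^2$. Integration by parts, optional projection and Doob's inequality give
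\[
\E\int_{\rho_j}^{\rho_{j+1}}S_j\,\dd\langle Y_i\rangle=\E\int_{\rho_j}^{\rho_{j+1}}\big(\langle Y_i\rangle(\rho_{j+1})-\langle Y_i\rangle(s)\big)\,\dd S_j(s)\le4^{1-m}\,\E(\Delta_jM)^2 .
\]
So \eqref{ibp} is $O(2^{-m})$ in $L^2$, and tends to $0$ almost surely.

Apply this to $M=Y_l$ and to $M=\int(H^k)'\dd Y$. In the second case, \eqref{dec} shows that the increments $\Delta_jA$ of $A:=\Xi(0)+M-\Xi$ are nonnegative. Therefore $|\sum_j\Delta_jA\,\Delta_jY_i|\le2^{-m}A(t)$. It follows that, almost surely on $\{t\le\tau_k\}$,
\[
[y_l,y_i](t)=\int_0^tc_{il}\,\dd s,\qquad[\xi,y_i](t)=\int_0^t(cH^k)_i\,\dd s .
\]
By Fubini's theorem and Lebesgue differentiation, $\hat c=c$ and $\hat b=cH^k$ hold $\dd t\otimes\PP$-a.e.\ on $[0,\tau_k]$. Since $cc^\dagger c=c$, we get $c(\widehat H-H^k)=0$ there. Letting $k\to\infty$, we find that $\int_0^T\widehat H'c\widehat H\,\dd t<\infty$ almost surely, and that \eqref{dec} holds for the unstopped processes with $H=\widehat H$.

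\smallskip
\emph{Step 2: the wealth.} Now let $M:=\int\widehat H'\dd Y$ and $A:=\Xi(0)+M-\Xi$ on $[0,T]$. Almost surely, $A$ is nondecreasing along the rational multiples of $T$. Let $\bar A(t)$ be its right limit along this set for $t<T$, and let $\bar A(T):=A(T)$. For each $t\in(0,T)$, \eqref{dec} gives $\bar A(t-)\le A(t)\le\bar A(t)$ almost surely. Thus the c\`adl\`ag process $\bar\Xi:=\Xi(0)+M-\bar A$ equals $\Xi$ $\dd t\otimes\PP$-a.e., and
\[
0\le\bar\Xi\le1,\qquad\bar\Xi(0)\le\Xi(0),\qquad\bar\Xi(T)=1 .
\]

By \eqref{YR}, $NM$ is a $\PP$-local martingale. So $N\bar\Xi$ is a nonnegative supermartingale with strictly positive terminal value. It follows that $\inf_{t\le T}\bar\Xi(t)>0$ almost surely, and in particular $\Xi(0)>0$. The process $h:=\widehat H/\Xi$ therefore satisfies $\int_0^Th'ch\,\dd t<\infty$, and $\Pi^*$ is an investment rule.

Finally, $\dd R=R\,h'\dd Y$ and $\dd\bar\Xi=\bar\Xi_-h'\dd Y-\dd\bar A$. It\^o's formula gives $\dd(\bar\Xi/R)=-\dd\bar A/R$. Hence $1/R(T)\le\bar\Xi(0)/R(0)\le1$.
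\end{proof}

\begin{remark}[Integrability along every path]\label{pathwise}
Suppose that Assumption \ref{B} holds and that all allowed matrices are positive definite. There is then a continuous $\lambda>0$ on $\cO$ with $c\ge\lambda(y)\mathrm{Id}$ for $c\in\cC(y)$. For $\eps>0$ put
\[
I(t)=\int_0^t\lambda|\widehat H|^2\dd s\in[0,\infty],\qquad f(r)=r+\eps(1+2r-r^2),\qquad
\Pi^\eps=\mu+\mathbf 1_{\{I<1/\eps\}}\frac{f'(\xi)\,J'\widehat H}{f(\xi)+\eps I}.
\]
This rule is square-integrable on $[0,T]$ along \emph{every} path.

Since $f$ increases on $[0,1]$ and $f''=-2\eps$, the process $f(\bar\Xi)+\eps I-\int f'(\Xi)\widehat H'\dd Y$ is nonincreasing. Start the relative wealth of $\Pi^\eps$ at $f(\Xi(0))\le\Xi(0)+2\eps$. As in Step 2, it dominates $f(\bar\Xi)+\eps I$ until $I$ reaches $1/\eps$, and it is constant afterwards. Whether or not that level is reached, its terminal value is at least $1$. So $\uu\le V$ also holds under the convention of \cite{W}.
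\end{remark}

\section{The Proof of Theorem \ref{T1}: Duality and Viscosity Supersolution}\label{sec7}

To prove $V\le\Phi$ we need martingales that stay in $K_k$ with probability at least $u_k$. We obtain them from a discrete-time control problem whose mollified value is almost a member of $\cU_k$. Girsanov's theorem then turns them into admissible systems.

Let $K\subset\cO$ be compact and convex, and let $\pi$ be the nearest-point projection on $K$. Let $\Gamma$ be a compact subset of the graph of $\cC$ over $K$ whose sections $\Gamma(y)$, $y\in K$, are nonempty and convex. A \emph{$\Gamma$-martingale} is a continuous $\R^n$-valued martingale $Y$ on $[0,T]$ with $\dd\langle Y\rangle=c(t)\,\dd t$ and $c(t)\in\Gamma(\pi Y(t))$ a.e. If it starts at a point of $\operatorname{int}K$ and is stopped at
\[
\tau_K:=T\wedge\inf\{t:Y(t)\notin\operatorname{int}K\},
\]
it becomes a $\cC$-martingale.

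An \emph{$\eps$-scheme} is a process with deterministic initial value that satisfies, for some step $h\le\eps$ and some Brownian motion $\widetilde W$,
\[
Y^\eps(t)=Y^\eps(lh)+c_l^{1/2}\big(\widetilde W(t)-\widetilde W(lh)\big),\qquad lh\le t\le(l+1)h .
\]
Here $(z_l,c_l)\in\Gamma$ is $\mathcal F(lh)$-measurable and $|z_l-\pi Y^\eps(lh)|\le2\eps$.

\begin{lemma}\label{limit}
If $\eps\to0$ and $Y^\eps(0)\to y$, then a subsequence of the schemes $Y^\eps$ converges in law to a $\Gamma$-martingale starting at $y$. In particular, $\Gamma$-martingales exist from every starting point.
\end{lemma}

\begin{proof}
The pairs $(Y^\eps,\langle Y^\eps\rangle)$ are tight and have uniformly bounded moments, because $\Gamma$ is bounded. For a limit $(Y,A)$, the process $A$ is Lipschitz, and $Y$ and $YY'-A$ are martingales. For a symmetric matrix $q$, the function $\gamma_q(z):=\max_{c\in\Gamma(z)}\Tr(cq)$ is bounded and upper semicontinuous on $K$. The Skorokhod representation and Fatou's lemma yield, almost surely,
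\[
\Tr\big(q(A(t)-A(s))\big)\le\int_s^t\gamma_q(\pi Y(r))\,\dd r\qquad\text{for all }s\le t .
\]
Differentiate, and let $q$ run through a countable dense set. As the sections are compact and convex, $\dot A(t)\in\Gamma(\pi Y(t))$ a.e.

For the last assertion, build $\eps$-schemes by choosing $(z_l,c_l)$ from a finite $\eps$-dense subset of $\Gamma$.
\end{proof}

\begin{lemma}\label{scheme}
Suppose Assumption \ref{B} holds, and let $\Gamma$ be the whole graph of $\cC$ over $K=K_{k+1}$. For $T>0$ and $y\in K_k$, there is a $\Gamma$-martingale starting at $y$ that stays in $K_k$ throughout $[0,T]$ with probability at least $u_k(T,y)$.
\end{lemma}

\begin{proof}
Let $0<h<\eps<T$, and let $\{(z^i,c^i)\}$ be a finite $h$-dense subset of $\Gamma$. For $z\in\R^n$ put
\[
I(z):=\{i:|z-z^i|\le2\eps\}\ \text{ if }\operatorname{dist}(z,K_k)\le\eps,\qquad I(z):=\emptyset\ \text{ otherwise}.
\]
Let $P_i$ be convolution with the centered Gaussian law of covariance $hc^i$. With $\max\emptyset=0$, define
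\[
w_0:=1,\qquad w_{l+1}(z):=\max_{i\in I(z)}P_iw_l(z),\qquad w(t,\cdot):=w_{\lceil t/h\rceil\vee0}\quad(t\in\R).
\]
Then $w(t+h,z)\ge P_iw(t,\cdot)(z)$ for all $t\in\R$ and $i\in I(z)$.

Let $U$ be the convolution of $w$ with a smooth probability density that is supported in $(0,\eps)\times\{|z|<\eps\}$ and does not depend on $h$. Then $0\le U\le1$ and $U(0,\cdot)=1$. Each derivative of $U$ is bounded independently of $h$.

Given $z\in K_k$ and $c\in\cC(z)$, choose $(z^i,c^i)$ within distance $h$ of $(z,c)$. This one index belongs to $I(\tilde z)$ for all $|\tilde z-z|\le\eps$. Therefore $U(t+h,z)\ge P_iU(t,\cdot)(z)$, and Taylor's formula gives
\[
U_t-\tfrac12\Tr(cD^2U)\ge-C_\eps h\quad\text{at }(t,z),
\]
with $C_\eps$ independent of $h,t,z,c$. Fix $h$ with $C_\eps h\le\eps$. Then $U+\eps(1+t)\in\cU_k$. Since $U$ is an average of values of $w$, there are $y^\eps$ and $l^*$ with
\[
|y^\eps-y|\le\eps,\qquad l^*h\ge T-\eps,\qquad w_{l^*}(y^\eps)\ge u_k(T,y)-\eps(1+T).
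\]

Start a scheme at $y^\eps$. At a step $l<l^*$ with $I(Y^\eps(lh))\neq\emptyset$, use the first index that attains the maximum defining $w_{l^*-l}(Y^\eps(lh))$. At all other steps use the first index with $|z^i-\pi Y^\eps(lh)|\le h$. This is an $\eps$-scheme, because $\pi$ is a contraction. By backward induction, $w_{l^*}(y^\eps)$ is the probability that $I(Y^\eps(lh))\ne\emptyset$ for all $l<l^*$. On this event all these grid values lie within $\eps$ of $K_k$. Let $\eps\to0$, and apply Lemma \ref{limit}, the Skorokhod representation and Fatou's lemma.
\end{proof}

The next lemma does not use Assumption \ref{B}.

\begin{lemma}\label{realize}
If $Y$ is a $\Gamma$-martingale under $\QQ$ that starts at $y\in\operatorname{int}K$, then $\Phi(T,y)\ge\QQ(\tau_K=T)$.
\end{lemma}

\begin{proof}
Regard $\tau=\tau_K$ as a stopping time on $\Omega$, through $\Lambda$. For $t<\tau(\omega)$, let $c(t,\omega)$ be the functional $\hat c$ of Section \ref{sec6} if that lies in $\Gamma(\Lambda(\omega(t)))$, and the element of least norm of this section otherwise. The argument following \eqref{ibp} shows that $c$ is the density of $\langle Y\rangle$ before $\tau$. Set
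\[
\alpha=J^{-1}c\,(J')^{-1},\quad\sigma=\alpha^{1/2},\quad\vartheta=\boldsymbol\theta(\omega(t),\alpha)\qquad\text{for }t<\tau(\omega),
\]
and $(\sigma,\vartheta)=(\mathbf s_0,\boldsymbol\theta_0)(\omega(t))$ for $t\ge\tau(\omega)$. These functionals satisfy the constraint and the integrability condition on every path. They are bounded before $\tau$.

On an extension of the probability space, $\dd Y=J\sigma\,\dd\widetilde W$ on $[0,\tau]$ for a Brownian motion $\widetilde W$ \cite[Theorem II.7.1$'$]{IW}. Put
\[
\PP:=\mathcal E\Big(\int\widetilde\vartheta'\dd\widetilde W\Big)(\tau)\,\QQ,\qquad W:=\widetilde W-\int_0^{\cdot\wedge\tau}\widetilde\vartheta\,\dd t .
\]
By \eqref{chain} and Girsanov's theorem, $\X:=\Lambda^{-1}(Y)$ solves \eqref{SDE} up to $\tau$ under $\PP$, and $N(\tau)=\dd\QQ/\dd\PP$.

It remains to continue the solution after $\tau$. Consider the pairs formed by a starting point and the law of a solution $(\X,W)$ from that point with coefficients $\mathbf s_0,\boldsymbol\theta_0$. They form a Borel set, since the martingale problem amounts to countably many identities. By Assumption \ref{S}(iii), every starting point occurs. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke} gives a universally measurable selection, which is Borel outside a null set for the law of $\X(\tau)$. Concatenation at $\tau$ \cite[Theorem 6.1.2]{SV} produces an admissible system. For this system,
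\[
\E[N(T)]\ge\E[N(\tau)\mathbf 1_{\{\tau=T\}}]=\QQ(\tau=T).\qedhere
\]
\end{proof}

\begin{lemma}\label{super}
Under Assumption \ref{B}, $V$ is a viscosity supersolution.
\end{lemma}

\begin{proof}
The initial condition is part of Lemma \ref{perron}. Suppose that $V_*-\varphi$ has a strict local minimum, equal to $0$, at $(\bar t,\bar y)$ with $\bar t>0$, and that $(\cG\varphi)^*(\bar t,\bar y)<0$. Let $p$ and $q$ be the values of $\varphi_t$ and $D^2\varphi$ at this point. There are $\eta>0$ and a closed ball $K$ of radius $r<\bar t$ around $\bar y$ on which $G(\cdot,p,q)<-\eta$. Hence
\[
\Gamma:=\{(y,c):\ y\in K,\ c\in\cC(y),\ p-\tfrac12\Tr(cq)\le-\eta\}
\]
is compact and has nonempty convex sections.

After decreasing $r$, we have $\varphi_t\le\frac12\Tr(cD^2\varphi)$ at $(t,y)$ whenever $|t-\bar t|\le r$ and $(y,c)\in\Gamma$. We also have $V\ge\varphi+\delta$ on the boundary of the cylinder $[\bar t-r,\bar t+r]\times K$, for some $\delta>0$. Choose an interior point $(T,y)$ of the cylinder with $V(T,y)<\varphi(T,y)+\delta$. Run a $\Gamma$-martingale from $y$ until the time $\tau$ at which $(T-t,Y(t))$ reaches the boundary. Lemma \ref{decomp} and It\^o's formula give
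\[
V(T,y)\ge\E V(T-\tau,Y(\tau))\ge\E\varphi(T-\tau,Y(\tau))+\delta\ge\varphi(T,y)+\delta,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} under Assumption \ref{B}]
Lemmas \ref{scheme} and \ref{realize} give $V\le\Phi$. Together with \eqref{weak} and Proposition \ref{hedge}, this proves $V=\Phi=\uu$ and part (i). Parts (ii) and (iii) follow from Lemmas \ref{perron} and \ref{super}.
\end{proof}

Under Assumption \ref{B}, Lemmas \ref{decomp} and \ref{scheme} also extend the description of $\uu$ as a containment probability given in \cite{FK11}:
\begin{equation}\label{contain}
\uu(T,y)=\sup\big\{\QQ(\tau=T):\ (Y,\tau)\text{ is a $\cC$-martingale under $\QQ$ with horizon $T$},\ Y(0)=y\big\}.
\end{equation}

\section{The Proof of Theorem \ref{T2}: Minimality}\label{sec8}

In this section Assumption \ref{O} holds and the sets may be unbounded. We first show that $V$ lies below every nonnegative supersolution. We then use bounded truncations of $\cC$ to build a supersolution below $\Phi$.

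\begin{lemma}\label{comparison}
Every nonnegative viscosity supersolution $v$ satisfies $V\le v_*$.
\end{lemma}

\begin{proof}
We may take $v=v_*$. Suppose that $u_k>v$ somewhere. With $g$ as in \eqref{g}, choose $T$ and $\eps>0$ such that $u_k-\eps g-v$ takes a value $\kappa>0$ on $[0,T)\times K_k$. Let $C$ be the constant in \eqref{osg} for $\cC$ on $K_{k+1}$. Fix $\beta>0$ with
\[
3\beta C<\eps\min(1,T^{-2}).
\]
For $\delta>0$ put $\psi_\delta(r):=\int_0^r\dd s/(\varrho(s)+\delta)$. This function is concave and increasing. By the Osgood condition, $\psi_\delta(r)\to\infty$ as $\delta\to0$ for each $r>0$.

Let $(\hat t,\hat y,\hat s,\hat z)$ maximize
\[
(u_k-\eps g)(t,y)-v(s,z)-\beta\psi_\delta(|y-z|^2)-(t-s)^2/\delta
\]
over $t\in[0,T)$, $s\in[0,T+1]$ and $y,z\in K_{k+1}$. The maximum is at least $\kappa$. Hence $\hat y\in K_k$, $v(\hat s,\hat z)\le1-\kappa$, and both penalties are at most $1$. So $|\hat t-\hat s|+|\hat y-\hat z|\to0$ as $\delta\to0$. Since $v$ is lower semicontinuous and $v(0,\cdot)\ge1$, the times stay away from $0$. Fix $\delta$ so small that the maximum point is interior.

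By concavity, the same point remains a maximizer when $\beta\psi_\delta(|y-z|^2)$ is replaced by $\frac\lambda2|y-z|^2$, where
\[
\lambda:=\frac{2\beta}{\varrho(|\hat y-\hat z|^2)+\delta}.
\]
Apply the theorem on sums \cite[Theorem 3.2]{CIL} in the variables $(t,y)$ and $(s,z)$, and keep the spatial blocks of the resulting matrices. As $G$ is continuous, we obtain symmetric matrices $q_1,q_2$ such that, with $p=2(\hat t-\hat s)/\delta$,
\begin{gather}
e'q_1e-f'q_2f\le3\lambda|e-f|^2\qquad\text{for all }e,f\in\R^n,\notag\\
G\big(\hat y,\ p+\eps(T-\hat t)^{-2},\ q_1-2\eps\,\mathrm{Id}\big)\le0\le G(\hat z,p,q_2).\label{two}
\end{gather}

Let $c=\varsigma\varsigma'\in\cC(\hat y)$, and take $\tilde\varsigma$ from \eqref{osg} with $\tilde\varsigma\tilde\varsigma'\in\cC(\hat z)$. Summing over the columns,
\[
p\ge\tfrac12\Tr(\tilde\varsigma\tilde\varsigma'q_2)\ge\tfrac12\Tr(cq_1)-\tfrac32\lambda|\varsigma-\tilde\varsigma|^2\ge\tfrac12\Tr(cq_1)-3\beta C(1+\Tr c).
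\]
Thus the leftmost term in \eqref{two} is at least $\eps\min(1,T^{-2})-3\beta C>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} under Assumption \ref{O}, and of Theorem \ref{T2}(i)]
Choose a continuous function $\nu>0$ on $\cO$ such that the sets
\[
\cC^j(y):=\{c\in\cC(y):\Tr c\le j\nu(y)\},\qquad j\ge1,
\]
are nonempty. They are convex and locally bounded, and they have closed graph. Lemmas \ref{perron}, \ref{decomp}, \ref{scheme} and \ref{super} use only these properties, so they apply to the candidate $V^j$ built from $\cC^j$. The functions $V^j$ increase with $j$. By Lemma \ref{realize}, $V^j\le\Phi$. Thus $v:=\sup_j(V^j)_*$ is lower semicontinuous, with $v\le\Phi$ and $v(0,\cdot)=1$.

We claim that $v$ is a supersolution for $\cC$. Let $v-\varphi$ have a strict local minimum at $(\bar t,\bar y)$ with $\bar t>0$. By monotonicity and lower semicontinuity, minimum points of $(V^j)_*-\varphi$ over a small closed ball converge to $(\bar t,\bar y)$. Lemma \ref{super} then gives points $(t_j,y_j)\to(\bar t,\bar y)$ at which
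\[
\varphi_t-\tfrac12\Tr(cD^2\varphi)\ge-(1+\Tr c)/j\qquad\text{for all }c\in\cC^j(y_j).
\]
Given $c\in\cC(\bar y)$, condition \eqref{osg} provides $c_j\in\cC(y_j)$ with $c_j\to c$. For large $j$ we have $c_j\in\cC^j(y_j)$. Passing to the limit proves the claim.

Lemma \ref{comparison}, \eqref{weak} and Proposition \ref{hedge} now give
\[
V\le v\le\Phi\le\uu\le V .
\]
So $\uu=V=v$ is a lower semicontinuous supersolution, and it is the smallest nonnegative one by Lemma \ref{comparison}. The remaining assertions of Theorem \ref{T1} follow from Lemma \ref{perron} and Proposition \ref{hedge}.
\end{proof}

Part (ii) of Theorem \ref{T2} is proved in Example \ref{exB}.

\section{The Proof of Theorem \ref{T3}: Classical Supersolutions}\label{sec9}

An infimum of continuous functions is upper semicontinuous, which gives one implication in part (i). For the converse we approximate $V=\uu$ from above on compact sets. We then glue the approximations with the help of a concave function that vanishes on $\partial\cO$.

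We use Edwards' theorem \cite{E,GPP} in the following form. Let $S$ be a convex cone of continuous functions on a compact metric space $E$ that contains the constants, and let $f$ be bounded and upper semicontinuous on $E$. Then for every $P\in E$,
\[
\inf\{U(P):U\in S,\ U\ge f\}=\sup_m\int f\,\dd m,
\]
where $m$ ranges over the probability measures with $\int U\,\dd m\le U(P)$ for all $U\in S$.

\begin{proof}[Proof of Theorem \ref{T3}(i)]
Assume that $V$ is upper semicontinuous.

\smallskip
\emph{Step 1: compact sets.} Let $E\subset\cQ$ be compact, and let $m$ be a measure as above for $S=\cS(E)$. For large $k$, the functions $U_{k,j}$ belong to $\cS(E)$. Letting $j\to\infty$ and then $k\to\infty$ gives $\int V\,\dd m\le V(P)$. Hence, on $E$, the function $V$ is the infimum of the family
\[
\cS^+(E):=\{U\in\cS(E):U>V\text{ on }E\}.
\]
For $U$ in this family, $U-V$ has a positive minimum on $E$. Using $\wedge_\eta$ with small $\eta$, we see that the family is directed downwards.

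\smallskip
\emph{Step 2: gluing.} Fix $(T,\bar y)\in\cQ$. The function $\ell(y):=(\sum_{i=0}^n1/y_i)^{-1}$ is smooth and concave, and $0<\ell\le\min_iy_i$. Let $0<\eps<1\wedge\ell(\bar y)$, and put
\begin{gather*}
\gamma(t,y):=\eps y_0/\bar y_0+((t-T)^+)^2,\qquad\delta_k:=\eps2^{-k-3},\\
E_k:=\{\gamma\le4,\ \ell\ge\delta_k\},\qquad O_k:=\{\ell>\delta_k\}\subset\cQ .
\end{gather*}
Both $\ell$ and $\gamma$ belong to $\cS(\cQ)$, and each $E_k$ is compact. By Step 1 and compactness, we can choose $U_k\in\cS^+(E_k)$ successively, with
\[
U_1(T,\bar y)<V(T,\bar y)+\eps,\qquad U_{k+1}<U_k\ \text{ on }E_k .
\]

On $O_k$ define
\[
\Psi_k:=2\wedge_{1/2}(U_k+\gamma)+\eps2^{-k}+(k-1)\ell .
\]
The first term equals $2$ where $5/2\le\gamma\le4$, and we define it to be $2$ where $\gamma>4$. It is at least $V$: it equals $U_k+\gamma$ where this is at most $3/2$, and it is at least $3/2$ elsewhere. So $\Psi_k\in\cS(O_k)$ and $\Psi_k\ge V$. The first term is nonincreasing in $k$, so
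\begin{equation}\label{collar}
\Psi_k-\Psi_{k+1}\ge\eps2^{-k-1}-\ell\ge2\delta_k\qquad\text{on }\{\delta_k<\ell\le2\delta_k\}.
\end{equation}

Set $F_1:=\Psi_1$, and recursively
\[
F_{k+1}:=F_k\wedge_{\delta_k}\Psi_{k+1}\ \text{ on }O_k,\qquad F_{k+1}:=\Psi_{k+1}\ \text{ on }O_{k+1}\setminus O_k .
\]
By construction $F_k=\Psi_k$ on the set in \eqref{collar}. Therefore $F_{k+1}=\Psi_{k+1}$ there, and the two pieces of $F_{k+1}$ fit together. By induction $F_k\in\cS(O_k)$ and $F_k\ge V-\sum_j\delta_j>V-\eps$.

On $O_j$, for $k\ge j$, we have $F_k\le\Psi_j\le3+(j-1)\ell$ and $\Psi_{k+1}\ge k\ell$. Thus the sequence $F_k$ is eventually constant on each $O_j$. The function $U:=\eps+\lim_kF_k$ belongs to $\cS(\cQ)$ and exceeds $V$. It is therefore a positive classical supersolution, and
\[
U(T,\bar y)\le\eps+\Psi_1(T,\bar y)\le V(T,\bar y)+4\eps .
\]
Together with Lemma \ref{perron}, this proves the first assertion.

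For this $U$, the rule \eqref{generated} is bounded along each path on $[0,T]$. Its relative wealth satisfies $\dd R=R\,(D_y\log U)'\dd Y$. By It\^o's formula, $U(T-t,Y(t))/R(t)$ is nonincreasing, as in \cite[Proposition 2]{FK11}. So $R(0)=U(T,\bar y)$ implies $R(T)\ge1$.
\end{proof}

Part (ii) of Theorem \ref{T3} is proved in Example \ref{exA}.

\section{Examples}\label{sec10}

\begin{example}[Sufficiently Volatile Markets]\label{exC}
Let $\mathsf B:\Rp\to\mathbb S_0(n)$ be smooth and of constant nonzero rank, and let
\[
\cK(x)=\R^n\times\{a\in\mathbb S_0(n):\Tr(\mathsf B(x)a)\ge1\}.
\]
A positive multiple of $\operatorname{diag}(\mu)-\mu\mu'$ gives the lower bound on the market's excess growth rate considered in \cite[(4.2)]{FK11}. The choice $\mathsf B=\sum_i\mu_i^2(e_i-\mu)(e_i-\mu)'$, with $e_i$ the unit vectors, gives $\sum_i\dd\langle\mu_i\rangle/\dd t\ge1$. This is the instantaneous form of the condition in \cite{LR}. Both matrices have rank $n-1$. The sets $\cA(x)$ are unbounded and contain singular matrices.

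Parts (i) and (ii) of Assumption \ref{S} are clear. For (iii), take $\mathbf s_0=(\Tr\mathsf B)^{-1/2}\mathrm{Id}$, and choose $\boldsymbol\theta_0$ so that $\zeta=(\log X_i)_i$ has drift $-\zeta/\Tr\mathsf B$. The generator maps $|\zeta|^2$ to $(n-2|\zeta|^2)/\Tr\mathsf B$, which is bounded above. So there is no explosion.

Assumption \ref{O} holds with $\varrho(r)=r$. Indeed, $b:=\mathsf B^{1/2}$ is smooth because the rank is constant. If $|b(x)s|\ge1$, then $r:=|b(\tilde x)s|\ge1-C|s||x-\tilde x|$. If $r\ge1$, take $\tilde s=s$. Otherwise take $\tilde s=s+(1-r)s^\circ$, where $s^\circ$ is chosen as follows. For $r>0$, let $s^\circ=\mathsf Ps/r$, with $\mathsf P$ the orthogonal projection on the range of $\mathsf B(\tilde x)$. For $r=0$, let $s^\circ=\mathbf s_0(\tilde x)$. In both cases $|b(\tilde x)\tilde s|=1$ and $|s^\circ|$ is locally bounded.

By Theorem \ref{T2}, $\uu$ is the smallest nonnegative viscosity supersolution. It is also continuous. Since $\cC(y)+\mathbb S_0(n)\subset\cC(y)$, the members of $\cU_k$ are concave on $K_k$. So $V(t,\cdot)$ is concave with values in $[0,1]$, and hence locally Lipschitz, uniformly in $t$. Next, $V=\Phi$ is nonincreasing in $t$, because $N$ is a supermartingale. Finally, let $\Gamma$ be the graph of $\cC^1$ over a small ball around $y$. Stop a $\Gamma$-martingale from $y$ at the minimum $\tau$ of $h$ and its exit time from the open ball. Lemma \ref{decomp} gives
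\[
V(t+h,y)\ge\E\big[V(t,Y(\tau))\mathbf 1_{\{\tau=h\}}\big]\ge V(t,y)-C\sqrt h,
\]
with $C$ independent of $t$.

Theorem \ref{T3} now applies. In these markets the rules \eqref{generated} come arbitrarily close to the best return that any investment rule can guarantee.
\end{example}

The two counterexamples are specified in the variable $y$. Let $\varsigma:\cO\to\R^{n\times n}$ and $\beta:\cO\to\R^n$ be continuous. Suppose that
\begin{equation}\label{phys}
\dd Y=\varsigma(Y)\big(\beta(Y)\,\dd t+\dd W\big)
\end{equation}
has, from every starting point, a solution that never leaves $\cO$. Put $\mathbf s_0=J^{-1}(\varsigma\circ\Lambda)$, $\boldsymbol\theta_0=\beta\circ\Lambda+\mathbf s_0'\mu$ and $\cK=\{(\boldsymbol\theta_0,\mathbf s_0\mathbf s_0')\}$. Then Assumptions \ref{S} and \ref{B} hold, and $\cC=\{\varsigma\varsigma'\}$. Two square matrices $s$ with the same $ss'$ differ by an orthogonal factor on the right, so it suffices to check \eqref{osg} for $\varsigma$.

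\begin{example}[Sharpness of the Osgood Condition]\label{exB}
We prove Theorem \ref{T2}(ii). Let $n=3$, and let $\varrho$ be a modulus with $\int_0^1\dd r/\varrho(r)<\infty$. Write
\[
z=y-(1,\tfrac13,\tfrac13)=(z_0,\bar z),\qquad\bar z\in\R^2,\qquad d=\tfrac1{10},
\]
and let $\bar z^\perp$ be the rotation of $\bar z$ by a right angle. Let $S$ be the matrix with columns
\[
s_1=\frac{(|\bar z|-|z_0|)^+}{|z|^2}\,(0,\bar z^\perp),\qquad s_2=(|\bar z|-d)^+\,(0,\bar z),\qquad s_3=\frac{(z_0-|\bar z|)^+(d-|z|)^+}{|z|^2}\,z .
\]
Put $\phi(r)=\sqrt{\varrho(r^2)}$ and $\varsigma=\phi(|z|)S$, with $\varsigma=0$ at $z=0$. The driftless motion can reach $z=0$ along rays near the $z_0$-axis. It may then stay there, or spiral out in the plane $z_0=0$. The arbitrage function corresponds to staying, and the supersolution below to leaving.

\smallskip
\emph{The hypotheses.} On bounded sets $|S|\le C$, and $|S(z)-S(\tilde z)|\le C\min(1,|z-\tilde z|/|z|)$ for $0<|z|\le|\tilde z|$. The function $\phi$ is nondecreasing and $\phi(r)/r$ is nonincreasing, so $\phi$ is subadditive. Together these facts give $|\varsigma(z)-\varsigma(\tilde z)|\le C\phi(|z-\tilde z|)$, which yields \eqref{osg}.

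Take $\beta=(0,-\sum_{i=1}^3y_i^{-2},0)'$. The coordinate $Y_0$ moves only while $|z|<d$, so it remains in a compact subset of $(0,\infty)$. Apply the generator of \eqref{phys} to $-\sum_{i=1}^3\log y_i$. The second-order part is at most $C\sum_{i=1}^3y_i^{-2}$, and the first-order part is
\[
-\phi(|z|)\,(|\bar z|-d)^+\Big(\sum_{i=1}^3y_i^{-2}\Big)\Big(\frac13\sum_{i=1}^3y_i^{-1}-3\Big).
\]
When $\min(y_1,y_2,y_3)$ is small we have $|\bar z|\ge2d$, so the total is bounded above. Hence solutions of \eqref{phys} do not leave $\cO$.

\smallskip
\emph{The arbitrage function.} On the compact set $\{z_0\ge2|\bar z|,\ |z|\le d\}$ we have $s_1=s_2=0$. The remaining column of $\varsigma$ is radial, and it vanishes at $z=0$ and at $|z|=d$. The driftless motion along a ray, absorbed at these two ends, is a $\cC$-martingale with $\tau=T$. By \eqref{contain}, $\uu=1$ on this set at all times.

\smallskip
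\emph{A smaller supersolution.} The functions
\[
F(r)=\int_0^r\frac{\dd s}{\varrho(s\wedge d^2)}\quad(r\ge0),\qquad f(r)=\int_0^r\!\!\int_s^d\frac{\dd u}{\varrho(u^2)}\,\dd s\quad(0\le r\le d)
\]
are finite, by the assumption on $\varrho$. Put $\kappa=1+F(1)$ and $\lambda=d^2/(40(\kappa+f(d)))$. Define
\[
v(t,z):=\begin{cases}
1\wedge e^{-\lambda t}\big(\kappa-F(|z|^2)\big)&\text{if }z_0=0,\\[2pt]
1\wedge\big[e^{-\lambda t}\big(\kappa+f(|z|)\big)+2|z|/d\big]&\text{if }z_0\ge2|\bar z|\text{ and }|z|\le d/2,\\[2pt]
1&\text{otherwise}.
\end{cases}
\]
The first two formulas agree at $z=0$, and $|\bar z|<1$ on $\cO$. So $v$ is positive and lower semicontinuous, with $v(0,\cdot)=1$. Let $\varphi$ touch $v$ from below at $(t,z)$ with $t>0$, and write $c=\varsigma\varsigma'$. There are four cases.
\begin{itemize}
\item If $v(t,z)=1$, then $\varphi$ has a local maximum there. So $\varphi_t=0\ge\frac12\Tr(cD^2\varphi)$.
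\item The case $v(t,z)<1$ and $z=0$ cannot occur, because $F(r)/r\to\infty$ as $r\to0$.
\item If $v(t,z)<1$, $z_0=0$ and $z\ne0$, then $s_3=0$. The vector $s_1$ is a unit vector in the plane, orthogonal to $z$. The vector $s_2$ lies in the plane and vanishes unless $F$ is affine near $|z|^2$. Expanding along these two directions gives
\[
\tfrac12\Tr(cD^2\varphi)\le-e^{-\lambda t}\varrho(|z|^2)F'(|z|^2)\le-e^{-\lambda t}\le\varphi_t .
\]
\item If $v(t,z)<1$ and $z\neq0$ lies in the cone, then $|z|<d/2$ and $|s_3|^2\ge d^2/20$. Expanding along the ray gives
\[
\tfrac12\Tr(cD^2\varphi)\le-e^{-\lambda t}d^2/40\le\varphi_t .
\]
\end{itemize}
Thus $v$ is a viscosity supersolution. For all large $t$, we have $v<1=\uu$ on the open set $\{z_0>2|\bar z|,\ |z|<d/4\}$.
\end{example}

\begin{example}[Arbitrage That No Continuous Supersolution Detects]\label{exA}
We prove Theorem \ref{T3}(ii). Let $n=2$, so that $\cO=(0,\infty)\times(0,1)$. Let $\mathsf E\subset[1,2]$ be compact and nowhere dense, with positive Lebesgue measure. Choose three smooth functions:
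\begin{itemize}
\item $e:(0,\infty)\to[0,\infty)$, with zero set $\mathsf E$;
\item $b:(0,1)\to[0,1]$, positive exactly on $(\frac25,\frac35)$;
\item $\psi:(0,1)\to[0,1]$, equal to $0$ on $[\frac13,\frac23]$ and to $1$ near the endpoints.
\end{itemize}
With $p=y_1(1-y_1)$, put
\[
\kappa=\frac{p}{\sqrt{p^2+e(y_0)\psi(y_1)}}\in(0,1],\qquad\varsigma=\operatorname{diag}\big(y_0b(y_1),\ \kappa\big),\qquad\beta=\Big(0,\ \kappa\,\frac{1-2y_1}p\Big)' .
\]
The generator of \eqref{phys} maps $y_0+1/y_0-\log p$ to
\[
\frac{b^2}{y_0}+\kappa^2\Big(\frac3p-\frac1{2p^2}\Big)\le\frac1{y_0}+\frac92,
\]
so there is no explosion. The coefficients are smooth, and Assumption \ref{O} holds with $\varrho(r)=r$. By \eqref{contain} and pathwise uniqueness, $\uu(T,y)$ is the probability that the solution of $\dd Y=\varsigma(Y)\,\dd\widetilde W$ starting at $y$ remains in $\cO$ through time $T$.

\smallskip
\emph{This probability is less than $1$.} While $Y_1\notin(\frac25,\frac35)$, the coordinate $Y_0$ is frozen and $Y_1$ is a nondegenerate one-dimensional diffusion. Inside $[\frac13,\frac23]$, the process $Y_1$ is a Brownian motion. So $Y_1$ reaches $\frac12$ before time $T/3$ with positive probability.

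From that time until it leaves $(\frac13,\frac23)$, the process $Y_1$ is independent of the noise driving $Y_0$. Given its path, $\log Y_0$ has a nondegenerate Gaussian law at the exit time. With positive probability, therefore, the exit takes less than $T/3$ and occurs with $Y_0\in\mathsf E$. After that, $Y_1$ is a Brownian motion for as long as it avoids $(\frac25,\frac35)$. It reaches $\{0,1\}$ within a further $T/3$ with positive probability. Hence $\uu(T,y)<1$.

\smallskip
\emph{Continuous supersolutions are at least $1$.} Suppose that $y_0\notin\mathsf E$ and $y_1<\frac13$. On this line $\kappa\le Cy_1$ near $y_1=0$, so $Y_1$ cannot reach $0$ before reaching $\frac13$. It reaches $\frac13$ with probability at most $3y_1$. Together with the symmetric argument, this gives
\[
\uu(t,y)\ge1-3\min(y_1,1-y_1)\qquad\text{whenever }y_0\notin\mathsf E .
\]
Let $v\ge0$ be a continuous viscosity supersolution. By Theorem \ref{T2}(i), $v\ge\uu$. Since $\mathsf E$ is nowhere dense, $v\ge1-3\min(y_1,1-y_1)$ everywhere.

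For $\eps,\eta,T>0$, the function
\[
\varphi:=-\eps\Big[e^t\Big(y_0+\frac1{y_0}\Big)+\frac1{T-t}\Big]
\]
satisfies $\varphi_t<\frac12\Tr(\varsigma\varsigma'D^2\varphi)$. The difference $v-\varphi$ attains its minimum over $[0,T)\times(0,\infty)\times[\eta,1-\eta]$. By the supersolution property, it does so only where $t=0$ or $y_1\in\{\eta,1-\eta\}$. The minimum is therefore at least $1-3\eta$. Letting $\eps,\eta\to0$ gives $v\ge1$.

In particular $\uu$, which is itself a viscosity supersolution, is discontinuous in this market.
\end{example}

\begin{thebibliography}{BBKN}

\bibitem[BHS]{BHS} E. Bayraktar, Y.-J. Huang and Q. Song, Outperforming the market portfolio with a given probability, \emph{Ann. Appl. Probab.} 22 (2012).

\bibitem[BBKN]{BBKN} S. Biagini, B. Bouchard, C. Kardaras and M. Nutz, Robust fundamental theorem for continuous processes, \emph{Math. Finance} 27 (2017).

\bibitem[CIL]{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).

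\bibitem[CPP]{CPP} D. Criens, H. Park and J. Park, Stochastic control representations for extremal solutions of HJB Dirichlet problems with measurable coefficients, arXiv:2611.21092 (2026).

\bibitem[E]{E} D. A. Edwards, Choquet boundary theory for certain spaces of lower semicontinuous functions, in \emph{Function Algebras}, Scott-Foresman, 1966.

\bibitem[FK10]{FK10} D. Fernholz and I. Karatzas, On optimal arbitrage, \emph{Ann. Appl. Probab.} 20 (2010).

\bibitem[FK11]{FK11} D. Fernholz and I. Karatzas, Optimal arbitrage under model uncertainty, \emph{Ann. Appl. Probab.} 21 (2011).

\bibitem[FKR]{FKR} E. R. Fernholz, I. Karatzas and J. Ruf, Volatility and arbitrage, \emph{Ann. Appl. Probab.} 28 (2018).

\bibitem[FV]{FV} W. H. Fleming and D. Vermes, Convex duality approach to the optimal control of diffusions, \emph{SIAM J. Control Optim.} 27 (1989).

\bibitem[GPP]{GPP} N. G. Gogus, T. L. Perkins and E. A. Poletsky, Non-compact versions of Edwards' theorem, arXiv:1012.3973 (2010).

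\bibitem[HLP]{HLP} F. R. Harvey, H. B. Lawson, Jr. and S. Pli\'s, The Richberg technique for subsolutions, arXiv:2005.04033 (2020).

\bibitem[IW]{IW} N. Ikeda and S. Watanabe, \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed., North-Holland, 1989.

\bibitem[I]{I} H. Ishii, Perron's method for Hamilton--Jacobi equations, \emph{Duke Math. J.} 55 (1987).

\bibitem[Ka]{Ka} R. L. Karandikar, On pathwise stochastic integration, \emph{Stochastic Process. Appl.} 57 (1995).

\bibitem[Ke]{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem[Kr]{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000).

\bibitem[LSS]{LSS} J.-H. Lai, M. Shkolnikov and H. M. Soner, Relative arbitrage problem under eigenvalue lower bounds, arXiv:2512.17702 (2025).

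\bibitem[LR]{LR} M. Larsson and J. Ruf, Relative arbitrage: sharp time horizons and motion by curvature, \emph{Math. Finance} 31 (2021).

\bibitem[NN]{NN} A. Neufeld and M. Nutz, Superreplication under volatility uncertainty for measurable claims, \emph{Electron. J. Probab.} 18 (2013).

\bibitem[R]{R} J. Ruf, Hedging under arbitrage, \emph{Math. Finance} 23 (2013).

\bibitem[SV]{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem[W]{W} Y. Wang, Viscosity characterization of the arbitrage function under model uncertainty, arXiv:1502.00041 (2015).

\bibitem[WY]{WY} S. Watanabe and T. Yamada, On the uniqueness of solutions of stochastic differential equations II, \emph{J. Math. Kyoto Univ.} 11 (1971).

\end{thebibliography}

\end{document}
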